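\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\con}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{\bf Generic existence of conical intersections for the electromagnetic Schr\"odinger equation with three inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

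\begin{abstract}
Adiabatic control through conical intersections presupposes that consecutive energy levels do intersect. We study this hypothesis for the Dirichlet Schr\"odinger operator on a smooth bounded domain of $\R^3$, with two electric inputs and one magnetic input, which enter linearly and have unrestricted amplitude. Fix a finite H\"older exponent $s\geq0$ and any drift of that regularity (vector potentials are always at least $\con^1$). We prove that, for generic control potentials of class $\con^s$, all but finitely many pairs of consecutive eigenvalues have infinitely many conical intersections. If $s<2$ no pair is exceptional, and the whole spectrum is conically connected. This threshold is sharp: if $s\geq 2$ and the drift is not magnetic, there is a nonempty open set of control potentials for which the ground state is never degenerate. We also treat planar rings with positively curved outer boundary, driven by a uniform electric field and an Aharonov--Bohm flux. There, all pairs of consecutive levels intersect for every drift, and the spectrum is conically connected for a generic one.
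\end{abstract}

\section{Introduction}

A quantum system driven by three external fields is described by the bilinear Schr\"odinger equation
\begin{equation}\label{schro}
i\dot\psi(t)=H(\uu(t))\psi(t),\qquad H(\uu)=H_0+u_1H_1+u_2H_2+u_3H_3 .
\end{equation}
One way of steering \eqref{schro} with explicit controls is to move $\uu$ slowly along a path that visits points where two eigenvalues of $H(\uu)$ meet. Occupation probabilities are frozen away from these points and are redistributed at them. The idea was used in \cite{AB} and developed for two inputs and real Hamiltonians in \cite{BCMS}. Chittaro and Mason \cite{CM} treated three inputs and complex Hamiltonians. They showed that, if any two consecutive levels in an isolated part of the spectrum have a conical intersection, then an eigenstate can be sent to any prescribed distribution on those levels, in time $1/\eps$ and with error $O(\eps)$. When all the levels are linked in this way the spectrum is called \emph{conically connected}, and the system is approximately controllable \cite{BGRS}. Weaker types of intersections are studied in \cite{ABS,Liang}.

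All these results are conditional. The genericity theorems that accompany them, such as \cite[Proposition B.2]{CM}, state that the intersections which occur are conical. They do not exclude that none occurs. Existence has been checked on particular models (see for instance \cite{AB,Liang}), and \cite{CM} gives an example for one pair of excited levels in a box. Thus one does not know from these works whether the method applies to a typical Schr\"odinger equation.

Our purpose is to answer this question for the electromagnetic Hamiltonians of \cite[Appendix B.2]{CM},
\begin{equation}\label{ham}
H(\uu)=H_0+u_1V_1+u_2V_2+u_3H_{\A},\qquad H_0=-\Delta+V_0+H_{\A_0},\qquad H_\A=-i(\nabla\cdot\A+\A\cdot\nabla),
\end{equation}
on a smooth bounded domain of $\R^3$. Electric potentials are of class $\con^s$ and vector potentials of class $\con^{\max(s,1)}$, with $0\leq s<\infty$. The drift $H_0$ is fixed and arbitrary, and the controls range over the unbounded set $\{u_3>0,\ (u_1,u_2)\neq0\}$. We prove the following (Theorems~\ref{main} and~\ref{sharp}).
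\begin{itemize}
\item For every $s$ and for generic $(V_1,V_2,\A)$, all but finitely many pairs of consecutive eigenvalues have infinitely many conical intersections.
\item If $s<2$, the same holds for every pair, and the spectrum is generically conically connected. For $s<1$ a Lipschitz boundary is enough, so the result covers the setting of \cite{CM}, which is $s=0$.
\item If $s\geq2$ and $\A_0=0$, conical connectedness is not generic. For a nonempty open set of triples, the ground state is simple for all $\uu\in\R^3$.
\end{itemize}
We complement these results with an explicit system, a ring subject to a uniform electric field and threaded by a solenoid. Under a curvature assumption on the ring, every pair of consecutive levels intersects, whatever the drift (Theorem~\ref{ring}). In both settings, the control strategy of \cite{CM} applies generically to the levels that we connect (Corollary~\ref{control}).

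A gap of fixed size cannot be closed by a small perturbation, so we work with large controls. The low eigenstates of \eqref{ham} then concentrate at the minimum of an effective potential and resemble those of a magnetic harmonic oscillator. When the ratios of the controls vary, so do its frequencies, and each sufficiently high gap of the oscillator closes at a resonance of high order. The true gap is then smaller than a large power of the semiclassical parameter, and a perturbation that is small in $\con^s$ closes it exactly. When $s<2$ there is more room: one can replace the oscillator by a ring-shaped well, in which any prescribed gap closes. It remains to make the double eigenvalue conical without touching the drift. This is not automatic, because two of the three control directions are dictated by the operator that has the double eigenvalue. We use a gauge transformation and a second-order argument (Proposition~\ref{conify}).

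Several ingredients are classical. Transversality for multiple eigenvalues goes back to Arnold \cite{Arnold}; see also \cite{Teytel}. Transplanting a stable multiplicity from a model operator is the method of Colin de Verdi\`ere \cite{CdV}, applied to magnetic operators in \cite{CdVT}. We rely on the harmonic approximation \cite{Simon}, on the principle behind Birkhoff normal forms that high-order resonances are invisible at low order \cite{Sj}, and on the boundary asymptotics of the confined Stark effect \cite{CKPRS}. Exact crossings of low magnetic eigenvalues are known for symmetric configurations \cite{HKP} and for specially designed double wells \cite{FSW,Buck}, and conical points are constructed for certain periodic operators in \cite{LW}. In contrast with these constructions, we need intersections at a prescribed level near an arbitrary given system. For the ring, the Chern number that we compute is that of a Thouless pump \cite{Thouless}, and the resulting count is analogous to Bruno's sum rules for spins \cite{Bruno}. Degeneracies of billiards, with or without a flux, are studied in \cite{BW,BP}.

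The paper is organized as follows. Section~\ref{prelim} fixes the setting. Section~\ref{transv} contains the two results on conicity, and Section~\ref{exist} the construction of intersections and the main theorem. Section~\ref{explicit} deals with the ring. In Section~\ref{spread} we draw the consequences for control, and Section~\ref{final} discusses the limits of the results. The spectral asymptotics are proved in Appendix~\ref{app}.

\section{Notations and preliminary results}\label{prelim}

We write $D=-i\nabla$, $\N=\{0,1,\dots\}$ and $|k|=\sum|k_i|$ for $k\in\Z^m$. Scalar products are antilinear in the first argument, and smooth means $\con^\infty$. A property is \emph{generic} if it holds on a countable intersection of open dense sets. The letters $c,C$ denote positive constants.

\subsection{General setting}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open set with Lipschitz boundary. For $s\geq 0$, let $\con^s$ be the closure of the smooth functions on $\bar\Omega$ in the H\"older norm of order $s$ (the usual $\con^s$ norm if $s$ is an integer). We use the separable Banach spaces
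\[
\X_s=\con^s(\bar\Omega,\R)\times\con^{\max(s,1)}(\bar\Omega,\R^d),\qquad \Y_s=\con^s(\bar\Omega,\R)\times\X_s .
\]
For $(V,\A)\in\X_0$, the Dirichlet realization of
\begin{equation}\label{K}
K=-\Delta+V+H_\A=(D+\A)^2+V-|\A|^2
\end{equation}
is self-adjoint, bounded below and has compact resolvent, and $V+H_\A$ is infinitesimally small with respect to $\Delta$ (see \cite[Appendix B.2]{CM}). We denote its eigenvalues by $\lambda_0\leq\lambda_1\leq\cdots$. Its eigenfunctions belong to $\con^1(\Omega)\cap H^2_{\rm loc}(\Omega)$ and cannot vanish on a nonempty open set \cite[Section 17.2]{Horm}.

As in \cite{CM}, a point $\bar\uu$ is a \emph{conical intersection} between $\lambda_j$ and $\lambda_{j+1}$ if $\lambda_j(\bar\uu)=\lambda_{j+1}(\bar\uu)$ has multiplicity two and $\lambda_{j+1}(\uu)-\lambda_j(\uu)\geq c|\uu-\bar\uu|$ near $\bar\uu$.

\begin{definition}
Let $U\subset\R^3$ be open and connected. The spectrum of $H(\cdot)$ is \emph{conical on $U$} if, at each $\uu\in U$, at most one eigenvalue is multiple and, when there is one, $\uu$ is a conical intersection. It is \emph{conically connected on $U$} if, in addition, $\lambda_j$ and $\lambda_{j+1}$ intersect in $U$ for every $j\in\N$.
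\end{definition}

This is slightly stronger than the definition in \cite{BGRS}.

\subsection{Reduced matrices}

Consider $r$ consecutive eigenvalues of $K$, separated from the others, with orthonormal eigenfunctions $\psi_1,\dots,\psi_r$. Let $X=V'+H_{\A'}$ with $(V',\A')$ small in $\X_0$. The corresponding eigenvalues of $K+X$ are those of a Hermitian $r\times r$ matrix $M(X)$, analytic in $(V',\A')$, whose differential at $0$ is
\[
[X]=\big(\langle\psi_a,X\psi_b\rangle\big)_{a,b}
\]
(see \cite{Kato} and the proof of \cite[Lemma 6]{CM}). For $\A'=0$, the radius of analyticity in the supremum norm and the bounds on the derivatives of $M$ depend only on the width of the group of eigenvalues and on its distance from the rest of the spectrum.

We denote by $\Phi(X)$ the traceless part of $[X]$. For $r=2$ we identify traceless Hermitian matrices with $\R^3$ through the Pauli matrices. Changes of orthonormal basis then act as the rotations of $\R^3$. By \cite[Proposition 3.2]{CM}, a double eigenvalue of $H(\bar\uu)$ gives a conical intersection if and only if $\Phi(H_1),\Phi(H_2),\Phi(H_3)$ are linearly independent. The implicit function theorem shows that such an intersection persists, near $\bar\uu$ and between the same levels, under small perturbations of the potentials.

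\begin{definition}
The operator $K$, or a positive multiple of it, has a \emph{full crossing at level $j$} if $\lambda_j=\lambda_{j+1}$ has multiplicity exactly two and $\Phi$ maps $\con_c^\infty(\Omega,\R)$ onto $\R^3$.
\end{definition}

\section{Conical intersections and transversality}\label{transv}

\subsection{Generic intersections}

We first rule out triple eigenvalues and simultaneous intersections. Part (a) of the next lemma is contained in \cite[Lemma 8]{CM}.

\begin{lemma}\label{rank}
Let $K$ be as in \eqref{K}, and let $X=V'+H_{\A'}$ with $(V',\A')$ ranging over $\X_0$.
\begin{enumerate}[(a)]
\item For two orthonormal eigenfunctions with the same eigenvalue, $\Phi$ has rank $3$.
\item For three orthonormal eigenfunctions with the same eigenvalue, $\Phi$ has rank at least $5$.
\item If $\Phi,\Phi'$ correspond to two pairs as in (a), with different eigenvalues, then $(\Phi,\Phi')$ has rank at least $4$.
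\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(x)$ be the column with entries $\psi_a(x)$. We work with the transposed matrices
\[
[X]^T=\int_\Omega V'\,\Psi\Psi^*+\sum_kA'_k\big((D_k\Psi)\Psi^*+\Psi(D_k\Psi)^*\big).
\]
They form a real vector space $S$, which contains the identity. Concentrating $V'$ and $\A'$ at a point $x$, we see that $S$ contains the values at $x$ of $\Psi\Psi^*$, hence of its derivatives, and of $(D_k\Psi)\Psi^*+\Psi(D_k\Psi)^*$.

Call $x$ \emph{good} if $\Psi(x)$ and $\partial_k\Psi(x)$ span a complex plane $\Pi_x$, for some $k$. Good points are dense. Otherwise the direction of $\Psi$ would be constant on an open set, and a nontrivial combination of the $\psi_a$ would vanish there. At a good point, $S$ contains the three-dimensional space
\[
S_x=\{\Psi(x)w^*+w\Psi(x)^*:\ w\in\Pi_x\}.
\]
It contains no definite matrix, which gives (a). For (b), take a good point $x'$ with $\Psi(x')\notin\Pi_x$. The range of a nonzero element of $S_{x'}$ contains $\Psi(x')$, while the range of an element of $S_x$ lies in $\Pi_x$. Hence $\dim S\geq6$.

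Suppose that (c) fails. By (a), $\Phi'=L\Phi$ for an automorphism $L$ of $\R^3$. Let $n(x)$ and $J_k(x)$ be the traceless parts of $\Psi\Psi^*$ and $(D_k\Psi)\Psi^*+\Psi(D_k\Psi)^*$. With the same notation for the second pair, $n'=Ln$ and $J_k'=LJ_k$. At a good point write $\partial_k\Psi=\alpha\Psi+\Xi$, with $0\neq\Xi\perp\Psi$. Modulo $n$ we have
\[
\partial_kn\equiv \Xi\Psi^*+\Psi\Xi^*,\qquad J_k\equiv -i\,\Xi\Psi^*+i\,\Psi\Xi^* .
\]
These are nonzero vectors of $n^\perp$, and the second is obtained from the first by a quarter turn about $n$, whose sense does not depend on $\Psi$. The same description holds for the second pair. Therefore $L$ induces an orientation-preserving similarity from $\R^3/\R n$ to $\R^3/\R n'$. It follows that $\det L>0$ and that $L^{-T}$ restricts to a similarity on $n^\perp$.

The square of the ratio of this similarity must be the middle eigenvalue $\mu$ of the form $|L^{-T}z|^2$. The direction of $n$ is not constant near a good point, so $|L^{-T}z|^2-\mu|z|^2$ vanishes on infinitely many planes, hence identically. Thus $L$ is a positive multiple of a rotation. After a change of basis in the second pair, $L=c\,\mathrm{id}$. Where $\Psi\neq0$ we then have $\Psi'=g\Psi$ with $|g|^2=c$, and $J_k'=cJ_k+2\,\mathrm{Im}(\bar g\,\partial_kg)\,n$. So $g$ is locally constant, and the two eigenvalues coincide, a contradiction.
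\end{proof}

\begin{proposition}\label{generic}
Let $\Y$ be a separable Banach space and $U\subset\R^3$ be open and connected. Let $H_q(\uu)$ be of the form \eqref{K}, where $(V,\A)\in\X_0$ is a smooth function of $(\uu,q)\in U\times\Y$, affine in $\uu$. Assume that its differential with respect to $q$ has dense range at every point. Then, for generic $q$, the spectrum of $H_q(\cdot)$ is conical on $U$.
\end{proposition}

\begin{proof}
For an interval $I\subset\N$ with $2\leq\#I<\infty$, let $Z_I$ be the set of $(\uu,q)$ such that the $\lambda_l$, $l\in I$, coincide and differ from all other eigenvalues. Near each of its points, $Z_I$ is the zero set of the traceless part of the reduced matrix.

By Lemma~\ref{rank}, the sets $Z_I$ with $\#I\geq3$, and the sets $Z_I\cap Z_{I'}$ with $I,I'$ disjoint pairs, are locally contained in submanifolds of codimension $4$. Countably many such submanifolds cover them. On each one the projection to $\Y$ is Fredholm of index $-1$, so its image is meager by the Sard--Smale theorem \cite{Smale}. If $\#I=2$, then $Z_I$ is a submanifold of codimension $3$, and a generic $q$ is a regular value of its projection. For such a $q$, the differential in $\uu$ of the traceless part of the reduced matrix is invertible whenever $(\uu,q)\in Z_I$. This is the conicity condition.
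\end{proof}

\subsection{From a double eigenvalue to a conical intersection}

\begin{proposition}\label{conify}
Let $(V_0,\A_0)\in\X_s$, $(V_1,V_2,\A)\in\Y_s$ and $\bar u_1\bar u_3\neq0$. Assume that the operator $H(\bar\uu)$ in \eqref{ham} has a full crossing at level $j$. Then, after an arbitrarily small perturbation of $(V_1,V_2,\A)$ in $\Y_s$, the point $\bar\uu$ is a conical intersection between $\lambda_j$ and $\lambda_{j+1}$.
\end{proposition}

\begin{proof}
Let $Z$ be the set of pairs $(\mathcal V,\mathcal A)\in\X_s$, in a small neighborhood of $(\bar u_1V_1+\bar u_2V_2,\bar u_3\A)$, for which $K=H_0+\mathcal V+H_{\mathcal A}$ satisfies $\lambda_j=\lambda_{j+1}$. It is an analytic submanifold of codimension three, its tangent space is the kernel of $\Phi$, and all its points are full crossings.

It is enough to find a point of $Z$ where $\Phi(\mathcal V)$ and $\Phi(H_{\mathcal A})$ are independent. Indeed, by fullness, a small change of $V_2$ then makes $\Phi(V_2)$ independent of both, and we take $V_1=(\mathcal V-\bar u_2V_2)/\bar u_1$ and $\A=\mathcal A/\bar u_3$. Assume therefore, by contradiction, that
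\begin{equation}\label{wedge}
\Phi(\mathcal V)\times\Phi(H_{\mathcal A})=0\quad\text{on }Z.
\end{equation}

\emph{Step 1: $Z$ is invariant under scaling.} Fix a point of $Z$ and set $a=\A_0+\mathcal A$. For $f\in\con_c^\infty(\Omega,\R)$, the pair
\[
(\mathcal V+2a\cdot\nabla f+|\nabla f|^2,\ \mathcal A+\nabla f)
\]
corresponds to $e^{-if}Ke^{if}$, so it belongs to $Z$ when $f$ is small. We write \eqref{wedge} at this pair, in the basis $e^{-if}\psi_1,e^{-if}\psi_2$. We have $e^{if}H_{\A'}e^{-if}=H_{\A'}-2\A'\cdot\nabla f$, and $\Phi$ vanishes on $i[K,f]=H_{\nabla f}+2a\cdot\nabla f$. Hence
\[
\Phi\big(\mathcal V+2a\cdot\nabla f+|\nabla f|^2\big)\times\Phi\big(H_{\mathcal A}-2(a+\mathcal A)\cdot\nabla f-2|\nabla f|^2\big)=0 .
\]
This identity is polynomial in $f$, so it holds for all $f$. Take $f=N^{-1}g\sin(Nx_1)$ with $g\in\con_c^\infty(\Omega,\R)$ and let $N\to\infty$. Then $\nabla f\rightharpoonup0$ and $|\nabla f|^2\rightharpoonup g^2/2$. Using \eqref{wedge} again, we obtain $\Phi(g^2)\times\Phi(2\mathcal V+H_{\mathcal A})=0$. The vectors $\Phi(g^2)$ span $\R^3$, so $\Phi(2\mathcal V+H_{\mathcal A})=0$. Thus the linear vector field $(2\mathcal V,\mathcal A)$ is tangent to $Z$, and its flow $(\mathcal V,\mathcal A)\mapsto(\kappa^2\mathcal V,\kappa\mathcal A)$ locally preserves $Z$.

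\emph{Step 2: second-order terms.} Fix a point of $Z$ and $\kappa>1$ close to $1$. Let $R$ be the reduced resolvent of $K$ at the double eigenvalue $\lambda$, and let $\mathcal Q(V)$ be the traceless part of $(\langle V\psi_a,RV\psi_b\rangle)_{a,b}$. Define $\Phi_\kappa$ and $\mathcal Q_\kappa$ in the same way at the scaled point. Choose a three-dimensional space $E\subset\con_c^\infty(\Omega,\R)$ on which $\Phi$ is bijective.

Let $V\in\con_c^\infty(\Omega,\R)$ satisfy $\Phi(V)=0$. By the implicit function theorem, $Z$ contains an analytic curve $(\mathcal V+\eta V+\eta^2V'+O(\eta^3),\mathcal A)$ with $V'\in E$. It also contains the scaled curve. The eigenvalue stays double along both, so perturbation theory up to second order gives
\[
\Phi(V')=\mathcal Q(V),\qquad \Phi_\kappa(V)=0,\qquad \kappa^2\Phi_\kappa(V')=\kappa^4\mathcal Q_\kappa(V).
\]
The middle equality shows that $\Phi_\kappa=L\Phi$ on $\con_c^\infty(\Omega,\R)$, for a linear map $L$. The other two then give
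\begin{equation}\label{second}
L\mathcal Q(V)=\kappa^2\mathcal Q_\kappa(V)\qquad\text{whenever }\Phi(V)=0 .
\end{equation}

Take $V_N=g\cos(Nx_1)-v_N$, with $v_N\in E$ such that $\Phi(V_N)=0$. Since $g\bar\psi_a\psi_b\in\con^1_c(\Omega)$, we have $v_N=o(1/N)$. The functions $w_{N,b}=N^{-1}g\psi_b\cos(Nx_1)$ are bounded in $H^1_0$ and tend to $0$ in $L^2$. Moreover $(K-\lambda)w_{N,b}-NV_N\psi_b$ tends to $0$ weakly in $L^2$, hence strongly in $H^{-1}$. As $R$ is bounded from $H^{-1}$ to $H^1_0$,
\[
N^2\langle V_N\psi_a,RV_N\psi_b\rangle=\langle NV_N\psi_a,w_{N,b}\rangle+o(1)\longrightarrow\tfrac12\langle\psi_a,g^2\psi_b\rangle .
\]
Thus $N^2\mathcal Q(V_N)\to\Phi(g^2)/2$, and likewise $N^2\mathcal Q_\kappa(V_N)\to\Phi_\kappa(g^2)/2$. Now \eqref{second} yields $\Phi_\kappa(g^2)=\kappa^2\Phi_\kappa(g^2)$ for every $g$. This contradicts fullness at the scaled point.
\end{proof}

\section{Existence of intersections}\label{exist}

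In this section $d=3$. If $H_0=-\Delta$ and $\uu=(h^{-2},vh^{-2},h^{-1})$, then
\begin{equation}\label{semi}
h^2H(\uu)=(hD+\A)^2+W_v,\qquad W_v=V_1+vV_2-|\A|^2 .
\end{equation}
We shall produce full crossings for operators of this form by perturbing the potential. A general drift will be absorbed at the end.

\subsection{Wells and their models}

\begin{definition}
A function $W\in\con^2(\bar\Omega,\R)$ has a \emph{well} at $x_0$ if $x_0$ is its only minimum point in $\bar\Omega$ and one of the following holds.
\begin{description}
\item[(I)] $x_0\in\Omega$ and the Hessian of $W$ at $x_0$ is positive definite.
\item[(B)] $\partial\Omega$ is smooth, $x_0\in\partial\Omega$, the inward normal derivative $\mu$ of $W$ at $x_0$ is positive, and the Hessian of $W|_{\partial\Omega}$ at $x_0$ is positive definite.
\end{description}
\end{definition}

Having a well is an open condition in $\con^2$. If $\partial\Omega$ is smooth, any smooth $W$ acquires one after an arbitrarily small smooth perturbation. Indeed, choose a minimum point $x_0$ and add a small multiple of $|x-x_0|^2$. If $x_0\in\partial\Omega$, add also a small multiple of a defining function that is positive in $\Omega$.

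Let $W$ and $\A$ be smooth, and let $W$ have a well at $x_0$. We normalize $W(x_0)=0$. In case (I) set $m=3$, $\xi=x-x_0$ and $\sigma=0$. In case (B) set $m=2$ and use coordinates $(\xi,t)$, where $t$ is the distance to $\partial\Omega$ and $\xi\in\R^2$ are coordinates of the nearest boundary point, centered and orthonormal at $x_0$. In this case $\sigma$ is the first Dirichlet eigenvalue of $\mathcal S=-\partial_\tau^2+\mu\tau$ on $(0,\infty)$, and $W(\xi)$ stands for the value at $t=0$. A function of $\xi$ supported in a small fixed ball $\{|\xi|<\delta\}$ is regarded as a function on $\Omega$, after multiplication in case (B) by a fixed cutoff in $t$ equal to $1$ near $0$.

In both cases $W(\xi)=\xi\cdot Q\xi+O(|\xi|^3)$ with $Q>0$. We denote by $B$ the antisymmetric $m\times m$ matrix such that the vector potential $B\xi/2$ has the same field as $\A$ at $x_0$. In case (B), the field is restricted to the tangent plane as a two-form.

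We say that a family $g_h\in\con_c^\infty(\{|\xi|<\delta\},\R)$ has \emph{profile} $W_*$ if $g_h\to0$ uniformly as $h\to0$ and the functions
\[
w_h(y)=h^{-1}(W+g_h)(h^{1/2}y),\qquad |y|<\delta h^{-1/2},
\]
satisfy $w_h\geq c|y|^2-C$ and converge locally uniformly to $W_*$. We then set
\[
T_h=h^{-1}\big((hD+\A)^2+W+g_h-\sigma h^{2/3}\big),\qquad \T=(D_y+By/2)^2+W_*(y)\quad\text{on }L^2(\R^m).
\]
Let $\nu_0\leq\nu_1\leq\cdots$ be the eigenvalues of $\T$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{blow}
For every $l$, the $l$-th eigenvalue of $T_h$ tends to $\nu_l$. If $\varphi_1,\dots,\varphi_r$ is an orthonormal basis of an eigenspace of $\T$, the corresponding spectral subspace of $T_h$ has an orthonormal basis $\psi^h_1,\dots,\psi_r^h$ such that
\[
\langle\psi_a^h,G(h^{-1/2}\xi)\psi_b^h\rangle\to\langle\varphi_a,G\varphi_b\rangle\qquad\text{for all }G\in\con_c^\infty(\R^m).
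\]
\end{lemma}

We call an eigenvalue of $\T$ \emph{stable} if the $r^2$ products $\bar\varphi_a\varphi_b$ are linearly independent over $\C$.

\begin{lemma}\label{closing}
Assume that $\nu_j=\nu_{j+1}$ is stable, and let $\gamma_h$ be the gap between the eigenvalues of $T_h$ with indices $j$ and $j+1$. Let $s\geq 0$. For all small $h$ there is a smooth real function $f_h$ such that $(hD+\A)^2+W+g_h+f_h$ has a full crossing at level $j$ and
\[
\|f_h\|_{\con^s}\leq Ch^{1-s/2}(\gamma_h+h^{s+1}).
\]
\end{lemma}

\begin{proof}
By stability, there are $G_1,\dots,G_{r^2}\in\con_c^\infty(\R^m,\R)$ whose matrices $(\langle\varphi_a,G_i\varphi_b\rangle)$ form a basis of the Hermitian matrices. Let $M_h(\zeta)$ be the reduced matrix of $T_h+\sum\zeta_iG_i(h^{-1/2}\xi)$ for the $r$ eigenvalues near $\nu_j$. By Lemma~\ref{blow}, $M_h$ is defined on a fixed ball, its second derivatives are uniformly bounded, and its differential at $0$ converges to an isomorphism. The inverse function theorem therefore applies uniformly in $h$.

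Modify $M_h(0)$ by replacing the two eigenvalues with indices $j,j+1$ by their mean, and by moving the others away from this mean by $h^{s+1}$. Since $\gamma_h\to0$, the new matrix equals $M_h(\zeta)$ for some $\zeta=O(\gamma_h+h^{s+1})$. Set $f_h=h\sum\zeta_iG_i(h^{-1/2}\xi)$. The crossing has multiplicity two. It is full because the matrices of the $G_i(h^{-1/2}\xi)$ on the perturbed spectral subspace still form a basis.
\end{proof}

\subsection{Resonant wells}

Take $W_*(y)=y\cdot Qy$. Then $\T$ is a positive definite quadratic Hamiltonian, and can be written as $\sum_i\omega_i(c_i^*c_i+\frac12)$ in terms of creation and annihilation operators. We order the frequencies $\omega=(\omega_1,\dots,\omega_m)$ increasingly. The eigenvalues are $\omega\cdot n+\frac12\sum\omega_i$, $n\in\N^m$, with orthonormal eigenfunctions $\varphi_n$, and $\varphi_0$ is a Gaussian.

The position operator is $y=\sum(\ee_ic_i^*+\bar\ee_ic_i)$, where the vectors $\ee_i\in\C^m$ are the classical modes:
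\begin{equation}\label{modes}
(4Q-\omega_i^2-2i\omega_iB)\,\ee_i=0 .
\end{equation}
We have $c_i^*\varphi_0=z_i(y)\varphi_0$ for complex linear forms $z_i$, whence $y=\sum z_i(y)\ee_i$. So $(\ee_i)$ is a basis of $\C^m$ and $(z_i)$ is its dual basis. Since $c_i^*$ is linear in $y$ and $D_y$, up to a nonzero constant
\begin{equation}\label{leading}
\varphi_n=(z^n+\text{terms of lower degree})\,\varphi_0 .
\end{equation}

For $N\geq1$, let $\G_N$ be the set of pairs $(Q,B)$, with $Q>0$, that satisfy the following conditions.
\begin{description}
\item[(G1)] $k\cdot\omega\neq0$ for all $k\in\Z^m$ with $0<|k|\leq3N$. In particular, the frequencies are distinct.
\item[(G2)] The map $Q\mapsto\omega(Q,B)$ is a submersion at $Q$.
\item[(G3)] $z_i(\bar\ee_l)\neq0$ for all $i,l$.
\end{description}
These conditions are invariant under orthogonal changes of coordinates.

\begin{lemma}\label{dense}
The set $\G_N$ is open and dense.
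\end{lemma}

\begin{proof}
Openness is clear. The $\omega_i$ are the positive roots of the determinant of the matrix in \eqref{modes}, whose other roots are the $-\omega_i$. Hence symmetric polynomials in the $\omega_i$ are real analytic on the connected set of all pairs $(Q,B)$. For $B=0$ the $\omega_i^2$ are the eigenvalues of $4Q$. So the product of the numbers $k\cdot\omega$ over all permutations of a given $k\neq0$ is not identically zero. Likewise, the elementary symmetric functions of $\omega$ have rank $m$ with respect to $Q$ at some point. Thus (G1) and (G2) hold on an open dense set.

For (G3), let $\ee_i'$ be the image of $(1,\dots,1)^T$ under the adjugate of the matrix in \eqref{modes}. Let $d_{il}$ be the determinant of $\ee_1',\dots,\ee_m'$, with $\ee_i'$ replaced by $\bar\ee_l'$. Then $\prod_{i,l}|d_{il}|^2$ is symmetric in the frequencies, hence analytic, and (G3) holds wherever this product is nonzero. To see that it is nonzero somewhere, take $Q$ diagonal with distinct increasing entries and $B=\eta B'$, where $B'$ has no zero entry off the diagonal. For small $\eta$ the $\ee'_l$ are nonzero. Normalizing the $l$-th component of $\ee_l$ to $1$, we get from \eqref{modes}
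\[
\bar\ee_l=\ee_l-4i\eta\sum_{k\neq l}\frac{\omega_lB'_{kl}}{\omega_k^2-\omega_l^2}\,\ee_k+O(\eta^2).
\]
All coordinates of $\bar\ee_l$ in the basis $(\ee_k)$ are therefore nonzero for small $\eta\neq0$.
\end{proof}

\begin{lemma}\label{products}
Let $(Q,B)\in\G_N$, and assume that the integer vectors orthogonal to $\omega$ are the multiples of one vector $k\neq0$. Then every eigenvalue of $\T$ is stable.
\end{lemma}

\begin{proof}
An eigenspace is spanned by the $\varphi_{n+\alpha k}$, $0\leq\alpha<r$, for some $n$. Let $(\bar z_l)$ be the basis dual to $(\bar\ee_l)$, and consider the rational functions $w=z^k$ and $\bar w=\bar z^k$ on $\C^m$. By \eqref{leading}, the products of two eigenfunctions, divided by $|\varphi_0|^2$, are polynomials with leading forms $z^n\bar z^nw^\beta\bar w^\alpha$. It suffices to show that $w$ and $\bar w$ are algebraically independent.

Suppose that $P(w,\bar w)=0$ for a nonzero polynomial $P$. We may assume that $P(0,\cdot)\neq0$. Since $k\cdot\omega=0$, some $k_i$ is positive. By (G3), the linear relation among the $\bar z_l$ that defines the hyperplane $\{z_i=0\}$ involves all of them. So none of them vanishes identically on this hyperplane and, if $m=3$, no two are proportional there. As $w=0$ on the hyperplane, $\bar w$ takes finitely many values on it, and is therefore constant. For $m=3$ this contradicts unique factorization. For $m=2$ it forces $k_1+k_2=0$ by homogeneity, hence $\omega_1=\omega_2$, which contradicts (G1).
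\end{proof}

For $Q'$ near $Q$, let $T_h(Q')$ be the operator $T_h$ with $g_h=\chi(\xi)\,\xi\cdot(Q'-Q)\xi$, where $\chi$ is a fixed cutoff equal to $1$ near $0$. The next lemma, also proved in Appendix~\ref{app}, says that resonances of order greater than $3N$ do not affect the first $N$ terms of perturbation theory.

\begin{lemma}\label{quasi}
Let $(Q,B)\in\G_N$. For each $n\in\N^m$ there are real numbers $E_n(Q',h)$, continuous in $Q'$, and functions $\psi_n(Q',h)$ such that, uniformly for $Q'$ near $Q$,
\begin{gather*}
E_n=\omega(Q',B)\cdot n+\tfrac12\textstyle\sum_i\omega_i(Q',B)+O(h^{1/6}),\\
\|(T_h(Q')-E_n)\psi_n\|=O(h^{N/6}),\qquad\langle\psi_n,\psi_{n'}\rangle=\delta_{nn'}+O(h^{1/6}).
\end{gather*}
\end{lemma}

\begin{proposition}\label{resonant}
Let $N\geq\max(3s,1)$. Let $W,\A$ be smooth, and let $W$ have a well with $(Q,B)\in\G_N$. Assume that $\nu_j=\nu_{j+1}$ for the profile $y\cdot Qy$. Then, for every $\eta>0$ and all small $h$, there is a smooth $g$ with $\|g\|_{\con^s}<\eta$ such that $(hD+\A)^2+W+g$ has a full crossing at level $j$.
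\end{proposition}

\begin{proof}
The sum of the $j+1$ smallest values of $\omega\cdot n$, $n\in\N^m$, is locally the minimum of finitely many linear functions of $\omega$. The set $\{\nu_j=\nu_{j+1}\}$ is its corner locus, so it is a polyhedral set of pure codimension one. It therefore contains, arbitrarily near $\omega$, frequencies whose integer relations are the multiples of a single $k\neq0$. By (G2) we can reach such frequencies, staying in $\G_N$, by adding to $W$ a small quadratic form in $\xi$ times $\chi$. We assume that this has been done. By Lemma~\ref{products}, the eigenvalue $\nu_j$ is stable. Let $n+\alpha k$, $0\leq\alpha<r$, be its quantum numbers, and let $j$ occupy the $i$-th position in this group, so that $1\leq i<r$.

By (G2), there is a line $Q_\theta$ with $Q_0=Q$ along which $k\cdot\omega$ has nonzero derivative. At $\theta=h^{1/12}$ and at $\theta=-h^{1/12}$, the numbers $E_{n+\alpha k}(Q_\theta,h)$ are strictly monotone in $\alpha$, in opposite senses. So the set of indices $\alpha$ giving the $i$ smallest values is not the same at the two ends. By continuity, the $i$-th and $(i+1)$-th smallest values coincide at some $\theta_h=O(h^{1/12})$.

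The family $g_h=\chi\,\xi\cdot(Q_{\theta_h}-Q)\xi$ has profile $y\cdot Qy$ and tends to $0$ in $\con^s$. By Lemma~\ref{blow}, $T_h$ has exactly $r$ eigenvalues near $\nu_j$. Project the $r$ quasimodes of Lemma~\ref{quasi} on their spectral subspace and orthonormalize them symmetrically. In the resulting basis, $T_h$ equals $\mathrm{diag}(E_{n+\alpha k})+O(h^{N/6})$. Hence $\gamma_h=O(h^{N/6})=O(h^{s/2})$, and Lemma~\ref{closing} closes the gap with $\|f_h\|_{\con^s}=O(h)$.
\end{proof}

\subsection{Ring-shaped wells}

Below $\con^2$ the profile can be changed at will, and no resonance is needed.

\begin{proposition}\label{rough}
Let $s<2$ and $j\in\N$. Let $W,\A$ be smooth, and let $W$ have a well with $B\neq0$. Then the conclusion of Proposition~\ref{resonant} holds.
\end{proposition}

\begin{proof}
Choose orthonormal coordinates in which $By/2=\kappa(-y_2,y_1)$, completed by $0$ if $m=3$, with $\kappa>0$. Let $(\rho,\vartheta)$ be polar coordinates in the plane $(y_1,y_2)$. Fix a smooth function $F$ on $[0,\infty)$, constant near $0$, positive on $[0,1)$ and equal to $(\rho-1)^2$ for $\rho\geq1/2$. Consider
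\[
W_*=\Lambda^2F(\rho/\rho_0)\quad(m=2),\qquad W_*=\Lambda^2F(\rho/\rho_0)+\Lambda^2y_3^2\quad(m=3).
\]
We claim that $\nu_j=\nu_{j+1}$ is stable for suitable $\Lambda$ and $\rho_0$. The variable $y_3$ separates and its level spacing is $2\Lambda$, so it is enough to treat the planar operator for large $\Lambda$.

On functions $f(\rho)e^{il\vartheta}$ this operator acts as $\mathcal R+(l/\rho+\kappa\rho)^2$, where $\mathcal R$ is the radial part of $-\Delta+\Lambda^2F(\rho/\rho_0)$. By the one-dimensional harmonic approximation \cite{Simon}, the lowest eigenvalue $d_\Lambda$ of $\mathcal R$ is $O(\Lambda)$ and its first gap tends to infinity. States of energy $O(\Lambda)$ concentrate at $\rho_0$. Consequently, the eigenvalues at bounded distance from $d_\Lambda$ are the ground energies of finitely many sectors, and they equal
\[
d_\Lambda+\rho_0^{-2}(l+\beta)^2+o(1),\qquad\beta=\kappa\rho_0^2,
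\]
locally uniformly in $\rho_0$.

Put $\beta_j=1/2$ for $j$ even and $\beta_j=1$ for $j$ odd. For $|\beta-\beta_j|\leq1/4$, the positions $j$ and $j+1$ among the numbers $(l+\beta)^2$ are occupied by two fixed integers $l\neq l'$ with $l+l'=-2\beta_j$. These two numbers stay away from the others and exchange their order at $\beta_j$. So, for large $\Lambda$, the intermediate value theorem gives a $\rho_0$ at which $\nu_j=\nu_{j+1}$ is double. The positive radial factors $f_l,f_{l'}$ are not proportional, because $l^2\neq l'^2$. Hence $f_l^2$, $f_{l'}^2$ and $f_lf_{l'}e^{\pm i(l-l')\vartheta}$ are independent, and the claim is proved.

Now let $0\leq\chi\leq1$ be a cutoff equal to $1$ near $0$, and set
\[
g_h(\xi)=\chi(h^{-1/4}\xi)\,\big(hW_*(h^{-1/2}\xi)-W(\xi)\big).
\]
This family has profile $W_*$. Since $W_*$ has bounded second derivatives, $g_h$ is bounded in $\con^2$ and is $O(h^{1/2})$ in $\con^0$. By interpolation it tends to $0$ in $\con^s$. So does the function $f_h$ given by Lemma~\ref{closing}.
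\end{proof}

\subsection{The main result}

Set $U=\{\uu\in\R^3:u_3>0,\ (u_1,u_2)\neq0\}$.

\begin{theorem}\label{main}
Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary, $0\leq s<\infty$ and $(V_0,\A_0)\in\X_s$. For generic $(V_1,V_2,\A)\in\Y_s$, the Hamiltonian \eqref{ham} has the following properties.
\begin{enumerate}[(i)]
\item Its spectrum is conical on $U$.
\item There is $j_0\in\N$, depending on the triple, such that $\lambda_j$ and $\lambda_{j+1}$ have infinitely many conical intersections in $U$ for every $j\geq j_0$.
\item If $s<2$, one can take $j_0=0$. In particular, the spectrum is conically connected on $U$.
\end{enumerate}
If $s<1$, the same holds when $\partial\Omega$ is only Lipschitz.
\end{theorem}

\begin{proof}
Property (i) follows from Proposition~\ref{generic}. For $j,R\in\N$, let $\mathcal E_{j,R}$ be the set of triples for which $\lambda_j$ and $\lambda_{j+1}$ have a conical intersection in $U\cap\{u_3>R\}$. This set is open.

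\emph{Reduction to \eqref{semi}.} Consider a smooth triple such that, for some $v\in\R$, the conclusion of Proposition~\ref{resonant} holds for $(W_v,\A)$. We claim that it lies in the closure of every $\mathcal E_{j,R}$. Take $g$ and $h$ as in that conclusion, and replace the triple by
\[
(V_1+g-h^2V_0,\ V_2,\ \A-h\A_0).
\]
The change is as small as we wish in $\Y_s$. At $\bar\uu=(h^{-2},vh^{-2},h^{-1})$ the potentials of the drift cancel, and $h^2H(\bar\uu)=(hD+\A)^2+W_v+g$ has a full crossing at level $j$. Proposition~\ref{conify} proves the claim.

\emph{The case $s<2$.} Smooth triples are dense. By a small smooth change of $V_1$ we give $W_0$ a well. We then perturb $\A$ so that $B\neq0$, adjusting $V_1$ so that $W_0$ does not change. By Proposition~\ref{rough}, each $\mathcal E_{j,R}$ is dense, and (iii) follows.

If $s<1$ and $\partial\Omega$ is Lipschitz, we can arrange for the well to be interior. Indeed, at distance at most $\eta$ from a minimum point of $W_0$ there is a ball of radius $c\eta$ compactly contained in $\Omega$. Subtracting from $V_1$ a bump of height $C\eta$ on this ball, with $C$ large, moves the minimum into it. The cost in $\con^s$ is $O(\eta^{1-s})$. Case (I) uses no smoothness of the boundary.

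\emph{The case $s\geq2$.} Fix an integer $N\geq3s$. By Lemma~\ref{dense}, any smooth triple can be slightly perturbed, as above, so that $W_0$ has a well with $(Q,B)\in\G_N$. The same is then true of $W_v$ for $v$ in a small interval $[0,v_1]$. Denote the frequencies by $\omega(v)$. Adding to $V_2$ a small quadratic form at the well of $W_{v_1}$ does not affect $W_0$. So, by (G2), we may assume that
\begin{equation}\label{ratio}
\omega_1(0)/\omega_2(0)\neq\omega_1(v_1)/\omega_2(v_1).
\end{equation}
Because $s\geq2$, all these properties hold on a neighborhood $\mathcal O$ of the triple in $\Y_s$. We may assume that on $\mathcal O$ the frequencies stay in a compact subset of $(0,\infty)^m$ and the two sides of \eqref{ratio} stay a fixed distance apart.

Take a smooth triple in $\mathcal O$, and suppose that $\nu_j<\nu_{j+1}$ for all $v\in[0,v_1]$. Then the set $\Gamma\subset\N^m$ of quantum numbers of the lowest $j+1$ levels does not depend on $v$. For each $v$ it has the form $\{n:\omega(v)\cdot n\leq E(v)\}$, so it has $\lfloor E(v)/\omega_i(v)\rfloor+1$ points on the $i$-th axis. As $j\to\infty$ we have $E(v)\to\infty$, uniformly on $\mathcal O$. The ratio between the numbers of points of $\Gamma$ on the second and first axes is then arbitrarily close to both sides of \eqref{ratio}. This is impossible for $j\geq j_0(\mathcal O)$.

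Hence, for $j\geq j_0(\mathcal O)$, Proposition~\ref{resonant} applies at some $v\in[0,v_1]$, and $\mathcal E_{j,R}$ is dense in $\mathcal O$. Choose countably many such sets $\mathcal O$ with dense union. Property (ii) holds on their union, outside the nowhere dense sets $\mathcal O\setminus\mathcal E_{j,R}$ with $j\geq j_0(\mathcal O)$ and $R\in\N$.
\end{proof}

The restriction $s<2$ in (iii) cannot be removed.

\begin{theorem}\label{sharp}
Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary, $V_0$ be continuous, $\A_0=0$ and $s\geq2$. There is a nonempty open subset of $\Y_s$ on which $\lambda_0(\uu)<\lambda_1(\uu)$ for all $\uu\in\R^3$.
\end{theorem}

\begin{proof}
Choose a closed ball in $\Omega$, with center $x_c$ and radius $\rho$. Set $X=(x-x_c)/\rho$ and $G=X/(1+|X|^2)$. For a unit vector $w$ we have
\[
w\cdot G+\frac12=\frac{|X+w|^2}{2(1+|X|^2)},
\]
so $w\cdot G$ has an interior well. Take a smooth $f$ with $2\partial_1f=-G_3$, and put
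\[
V_1=G_1,\qquad V_2=G_2,\qquad\A=\nabla(x_1+\eta f),\qquad V_3=\eta^{-1}(1-|\A|^2)=G_3-\eta|\nabla f|^2 .
\]
Fix $\eta>0$ so small that $w\cdot(V_1,V_2,V_3)$ has an interior well for every unit vector $w$. We show that a $\Y_2$-neighborhood of this triple has the required property.

Otherwise there are triples $(V_1^n,V_2^n,\A^n)$ converging to it in $\Y_2$, and controls $\uu^n$, with $\lambda_0=\lambda_1$. If $\uu^n$ has a bounded subsequence, the limit operator has a degenerate ground state. But it is gauge equivalent to an operator without magnetic field, whose ground state is simple.

So $|\uu^n|\to\infty$. Set $V_3^n=\eta^{-1}(1-|\A^n|^2)$ and write $(u_1^n,u_2^n,\eta(u_3^n)^2)=\Lambda_nw_n$, with $|w_n|=1$ and $\Lambda_n\to\infty$. We may assume that $w_n$ converges. Up to an additive constant, the Hamiltonian is
\[
(D+u_3^n\A^n)^2+V_0+\Lambda_nW^n,\qquad W^n=w_n\cdot(V_1^n,V_2^n,V_3^n).
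\]
The functions $W^n$ converge in $\con^2$ and have interior wells $x_n$, with $W^n-W^n(x_n)\geq c|x-x_n|^2$. Let $a_n=\A^n-\A$. A change of gauge replaces $\A^n$ by $a_n-a_n(x_n)$. Subtract $\Lambda_nW^n(x_n)$, set $x=x_n+\Lambda_n^{-1/4}y$ and divide by $\Lambda_n^{1/2}$. Since $|u_3^n|\leq(\Lambda_n/\eta)^{1/2}$, the new vector potential is $O(\|a_n\|_{\con^1}|y|)$ and tends to $0$ locally uniformly. By Lemma~\ref{forms}, the eigenvalues converge to those of a harmonic oscillator without magnetic field. Its ground state is simple, a contradiction.
\end{proof}

\section{An explicit system: the Aharonov--Bohm ring}\label{explicit}

Let $d\in\{2,3\}$, let $(\rho,\vartheta)$ be polar coordinates in the plane $(x_1,x_2)$, and assume that $\bar\Omega\subset\{\rho>\rho_0\}$ for some $\rho_0>0$. A solenoid along the axis can be described by
\[
\A=\nabla\Theta,\qquad\Theta=\vartheta+\int_{\rho_0}^\rho\sqrt{\rho_0^{-2}-r^{-2}}\,dr .
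\]
In this gauge $|\A|=1/\rho_0$ is constant. Therefore
\begin{equation}\label{AB}
H(\uu)=(D+\A_0+u_3\A)^2+V_0+u_1x_1+u_2x_2-u_3^2\rho_0^{-2}
\end{equation}
is affine in $\uu$. It differs only by a scalar from the physical Hamiltonian of a particle in a uniform electric field, with flux $2\pi u_3$ in the solenoid. Up to a scalar, increasing $u_3$ by $1$ turns $H(\uu)$ into $e^{-i\Theta}H(\uu)e^{i\Theta}$.

Let $\nn_\alpha$ be the unit vector with angle $\alpha$ in the plane $(x_1,x_2)$. We make the following assumption.

\smallskip\noindent
{\bf (R)} For every $\alpha$, the function $x\cdot\nn_\alpha$ has a unique minimum point $x(\alpha)$ in $\bar\Omega$, and $x(\alpha)\cdot\nn_\alpha<0$. Near $x(\alpha)$ the boundary is smooth, with positive principal curvatures $\kappa_i(\alpha)$ at that point. If $d=3$, the number $\sqrt{\kappa_1(\alpha)/\kappa_2(\alpha)}$ is irrational.
\smallskip

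This holds for every planar ring around the axis whose outer boundary is smooth and positively curved. It also holds for the solid torus of revolution with radii $r<R$ when $\sqrt{1+R/r}$ is irrational.

\begin{theorem}\label{ring}
Assume {\bf (R)}, and let $H(\cdot)$ be given by \eqref{AB}.
\begin{enumerate}[(i)]
\item For every $(V_0,\A_0)\in\X_0$ and every $j\in\N$, the set of $\uu\in\R^2\times[0,1)$ with $\lambda_j(\uu)=\lambda_{j+1}(\uu)$ is nonempty and bounded. If it consists of conical intersections, it has at least $j+1$ points.
\item For every $s\geq0$ and generic $(V_0,\A_0)\in\X_s$, the spectrum is conically connected on $\R^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(u_1,u_2)=F\nn_\alpha$ with $F$ large, and $u_3\in[0,1]$. Subtract $Fx(\alpha)\cdot\nn_\alpha$ from $H(\uu)$, call the result $K$, and compare it with
\[
K^0=-\Delta+F(x-x(\alpha))\cdot\nn_\alpha\geq-\Delta .
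\]
By Lemma~\ref{stark}, the first $j+2$ eigenvalues of $K^0$ are $O(F^{2/3})$ and are separated by gaps at least $cF^{1/2}$. In the sense of forms, $\pm(K-K^0)\leq F^{-1/3}K^0+CF^{1/3}$. So the corresponding eigenvalues of $K$ differ from them by $O(F^{1/3})$, and $\lambda_j<\lambda_{j+1}$ for all large $F$.

Let $P(\alpha,u_3)$ and $P^0(\alpha)$ be the projections on the first $j+1$ eigenfunctions of $K$ and $K^0$. The same estimates give
\[
cF^{1/2}\|(\mathrm{id}-P^0)P\|^2\leq\operatorname{tr}(PK^0)-\operatorname{tr}(P^0K^0)=O(F^{1/3}).
\]
Hence $\|P-P^0\|\to0$ uniformly as $F\to\infty$.

Identify $(u_3,\psi)$ with $(u_3+1,e^{-i\Theta}\psi)$. The spectral subspaces of the first $j+1$ eigenvalues then form a vector bundle over the part of $\R^2\times\R/\Z$ where $\lambda_j<\lambda_{j+1}$. We compute its Chern number on the torus $\{u_1^2+u_2^2=F^2\}$.

Choose real normalized eigenfunctions $f_l(\alpha)$, $0\leq l\leq j$, of $K^0$, continuous in $\alpha\in\R$. Then $f_l(\alpha+2\pi)=\pm f_l(\alpha)$. Let $\Theta_\alpha$ be the branch of $\Theta$ with $\vartheta\in(\alpha,\alpha+2\pi)$, and set
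\[
\phi_l(\alpha,u_3)=P(\alpha,u_3)\big(e^{-iu_3\Theta_\alpha}f_l(\alpha)\big).
\]
These vectors depend continuously on $(\alpha,u_3)$. The function $f_l(\alpha)$ concentrates at $x(\alpha)$, which lies away from the cut of $\Theta_\alpha$. So $\phi_l$ is close to a constant phase times $f_l$, and the $\phi_l$ form a frame for large $F$. They satisfy
\[
\phi_l(\alpha,1)=e^{-i\Theta}\phi_l(\alpha,0),\qquad\phi_l(\alpha+2\pi,u_3)=\pm e^{-2\pi iu_3}\phi_l(\alpha,u_3).
\]
The determinant bundle therefore has transition function $\pm e^{-2\pi i(j+1)u_3}$, and the Chern number is $\pm(j+1)$.

It follows that the bundle does not extend to the solid torus, so the gap closes inside it. If all intersections between $\lambda_j$ and $\lambda_{j+1}$ are conical, there are finitely many in the solid torus, and a small sphere around each has Chern number $\pm1$ \cite{SimonHol}. These numbers add up to $\pm(j+1)$, which proves (i). Part (ii) follows from (i) and Proposition~\ref{generic}, applied with $q=(V_0,\A_0)$.
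\end{proof}

\section{A spread controllability result}\label{spread}

We use \cite[Theorem 4.9]{CM} in the following form. Suppose that $\lambda_{j_1},\dots,\lambda_{j_2}$ are uniformly separated from the rest of the spectrum on a connected open set of controls. Suppose also that they are simple there, except at distinct points $\bar\uu_j$, $j_1\leq j<j_2$, where $\lambda_j$ and $\lambda_{j+1}$ have a conical intersection and the others are simple. Then the estimate \eqref{estimate} below can be achieved between any two points of this set at which these eigenvalues are simple. The path constructed in \cite{CM} is continuous and piecewise smooth.

\begin{corollary}\label{control}
Consider a generic system as in Theorem~\ref{main}, with its $U$ and $j_0$, or as in Theorem~\ref{ring}(ii), with $U=\R^3$ and $j_0=0$. Let $j_0\leq j_1<j_2$. Let $\uu^s,\uu^f\in\bar U$ be points where $\lambda_{j_1},\dots,\lambda_{j_2}$ are simple, with normalized eigenfunctions $\phi_l$. Let $j_1\leq k\leq j_2$, and let $p_l\geq0$ satisfy $\sum_{l=j_1}^{j_2}p_l^2=1$.

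Then there are $C>0$ and a continuous, piecewise smooth path $\gamma:[0,1]\to\R^3$ from $\uu^s$ to $\uu^f$ with the following property. For every $\eps>0$, the solution of \eqref{schro} with $\uu(t)=\gamma(\eps t)$ and $\psi(0)=\phi_k(\uu^s)$ satisfies
\begin{equation}\label{estimate}
\Big\|\psi(1/\eps)-\sum_{l=j_1}^{j_2}p_le^{i\theta_l}\phi_l(\uu^f)\Big\|\leq C\eps
\end{equation}
for some phases $\theta_l$ depending on $\eps$.
\end{corollary}

\begin{proof}
The points of $U$ where one of $\lambda_{j_1},\dots,\lambda_{j_2}$ is multiple form a relatively closed discrete set. For each $j_1\leq j<j_2$ choose in it an intersection $\bar\uu_j$ between $\lambda_j$ and $\lambda_{j+1}$. Join $\uu^s$ to $\uu^f$ through the $\bar\uu_j$ by a polygonal path in $U\cup\{\uu^s,\uu^f\}$ that avoids the rest of this set. All other eigenvalues are simple at $\bar\uu_j$, so the group of levels is separated from the rest of the spectrum along the whole path. By compactness, a thin connected neighborhood of the path satisfies the hypotheses recalled above.
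\end{proof}

For the systems of Theorem~\ref{sharp}, by contrast, the adiabatic theorem keeps the ground state on the lowest level along every continuous piecewise smooth path. So, for a smooth domain and a drift without magnetic term, the property of Corollary~\ref{control} with $j_0=0$ is generic in $\Y_s$ if and only if $s<2$.

\section{Final remarks}\label{final}

A magnetic term is indispensable for conical connectedness. With electric potentials alone the Dirichlet ground state is always simple, however many inputs are used. Theorems~\ref{main} and~\ref{ring} show that one magnetic input can remove this obstruction. Under the assumptions of Theorem~\ref{main}(iii) or Theorem~\ref{ring}(ii), the system also satisfies the hypotheses of \cite[Theorem 3.11]{Liang}, and is therefore approximately controllable on the unitary group.

The intersections of Theorem~\ref{main} occur at large controls, and the Baire argument gives no bound on their size. Some condition of this kind is unavoidable, since a gap of $H_0$ remains open for small controls. For the ring, one period of the flux suffices. The proof bounds the required electric field in terms of $j$, $\Omega$, $\rho_0$ and the supremum norms of $V_0$ and $\A_0$.

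For $s\geq2$ we have not determined which low levels other than the ground state can stay disconnected. The value of $j_0$ given by the proof depends on the order of the resonances to be avoided, hence on $s$. We make no claim about the $\con^\infty$ topology.

\appendix

\section{Spectral asymptotics}\label{app}

We use a standard convergence principle. Let $q_n$ and $q$ be the quadratic forms of operators that are bounded below and have compact resolvent, acting on closed subspaces of one Hilbert space. Assume the following.
\begin{description}
\item[(F1)] Every normalized sequence $\psi_n$ with $q_n(\psi_n)\leq C$ has a subsequence converging in norm to some $\psi$, along which $q(\psi)\leq\liminf q_n(\psi_n)$. The same holds along any subsequence of the $q_n$.
\item[(F2)] Every $\psi$ in a form core of $q$ is the limit of vectors $\psi_n$, linear in $\psi$, with $q_n(\psi_n)\to q(\psi)$.
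\end{description}
Then the eigenvalues converge, and so do the spectral projections associated with each eigenvalue of $q$. Indeed, (F2) and the min-max principle give $\limsup\lambda_l(q_n)\leq\lambda_l(q)$. By (F1), along a subsequence, the eigenvalues converge to numbers $\mu_l$ and the eigenfunctions to orthonormal vectors $\psi_l$, with $q(\sum a_l\psi_l)\leq\sum|a_l|^2\mu_l$ for finite sums. The min-max principle gives $\mu_l=\lambda_l(q)$, and by induction $\psi_l$ is a corresponding eigenfunction.

\begin{lemma}\label{forms}
Let $\Omega_n\subset\R^m$ be open sets that eventually contain any given compact set. Let $a_n\to a$ and $w_n\to w$ locally uniformly, where the $a_n$ are continuous real vector fields and the $w_n$ are continuous functions with $w_n\geq c|y|^2-C$. Then the Dirichlet forms of $(D+a_n)^2+w_n$ on $\Omega_n$ and the form of $(D+a)^2+w$ on $\R^m$ satisfy (F1) and (F2).
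\end{lemma}

\begin{proof}
Bounded energy gives a bound on $\|\,|y|\psi_n\|$ and local $H^1$ bounds, hence compactness in $L^2$. The inequality in (F1) follows from weak lower semicontinuity on balls and from Fatou's lemma. For (F2), take $\psi_n=\psi\in\con_c^\infty(\R^m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{blow}]
In case (I), choose a gauge in which $\A=B\xi/2+O(|\xi|^2)$, set $\xi=h^{1/2}y$ and apply Lemma~\ref{forms}.

In case (B), the Euclidean metric reads $dt^2+\mathsf g(\xi,t)$ with $\mathsf g(0,0)=\mathrm{id}$. Choose a local gauge in which $\A$ has no $dt$ component and its tangential part is $\tilde\A=B\xi/2+O(|\xi|^2+t)$. After conjugation by $(\det\mathsf g)^{1/4}$, the operator $(hD+\A)^2$ becomes
\begin{equation}\label{collar}
-h^2\partial_t^2+(hD_\xi+\tilde\A)\cdot\mathsf g^{-1}(hD_\xi+\tilde\A)+h^2V_{\mathsf g}
\end{equation}
on $L^2(d\xi\,dt)$, with $V_{\mathsf g}$ smooth. Set $\xi=h^{1/2}y$ and $t=h^{2/3}\tau$. Let $b(\tau)$ be the normalized ground state of $\mathcal S$, and identify $\varphi(y)$ with $\varphi(y)b(\tau)$. We regard a function on $\Omega$ as an element of $L^2(\R^2\times\R_+)\oplus L^2(\Omega)$, by rescaling its restriction to the box $\{|\xi|<2h^{1/4},\ t<2h^{5/12}\}$ and keeping the remainder in the second summand.

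Take cutoffs with $\chi_1^2+\chi_2^2=1$, where $\chi_1$ is supported in the box and equals $1$ on the box of half the size. The IMS localization error for $T_h$ is $O(h^{1/6})$. We have $W+g_h\geq c(t+|\xi|^2)-Ch$ near $x_0$, and $W+g_h\geq c$ elsewhere. Hence $T_h\geq ch^{-1/2}$ on functions supported in $\operatorname{supp}\chi_2$.

In the box, $t|\xi|\leq h^{1/24}|\xi|^2+h^{-1/24}t^2$. Therefore
\[
W+g_h=hw_h(y)+\mu t+O(t^2+t|\xi|)=hw_h(y)+\mu t+O(h^{1/24}|\xi|^2+h^{3/8}t).
\]
Since $h^{3/8}h^{-1/3}\to0$, on functions supported in the box we get
\[
T_h\geq(1-o(1))\big(h^{-1/3}(\mathcal S-\sigma)+(D_y+a_h)^2\big)+w_h(y)-o(1)(1+|y|^2).
\]
Here $a_h=h^{-1/2}\tilde\A$ tends to $By/2$, locally uniformly in $(y,\tau)$.

Let $\psi_h$ be normalized with bounded energy. The two lower bounds show that $\chi_2\psi_h\to0$ and that the component of $\chi_1\psi_h$ orthogonal to $b$ tends to $0$. They also show that $\chi_1\psi_h$ is locally bounded in $H^1$, with bounded mean values of $|y|^2$ and $\tau$. So (F1) follows as in Lemma~\ref{forms}. For (F2), take $\chi_1\varphi(y)b(\tau)$ with $\varphi\in\con_c^\infty(\R^2)$, and use the exponential decay of $b$. The convergence of the spectral projections gives the bases $\psi^h_a$.
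\end{proof}

\begin{proof}[Proof of Lemma~\ref{quasi}]
We treat case (B). In case (I) the variable $\tau$ and the operator $\mathcal S-\sigma$ are simply absent. Put $\eps=h^{1/6}$ and expand the coefficients of \eqref{collar} and the potential in Taylor series. After division by $h$, a monomial of degree $k$ in $(\xi,hD_\xi)$ and of degree $k'$ in $t$ carries the factor $\eps^{3k+4k'-6}$. Thus, formally,
\[
T_h(Q')=\eps^{-2}(\mathcal S-\sigma)+\T'+\sum_{l\geq1}\eps^lP_l .
\]
Here $\T'$ is the oscillator associated with $(Q',B)$, and $P_l$ is a polynomial in $(y,D_y,\tau)$, of degree at most $2+l/3\leq3l$ in $(y,D_y)$. In particular, $P_l$ changes the quantum numbers of the eigenfunctions $\varphi_{n'}$ of $\T'$ by at most $3l$ in the norm $|\cdot|$.

Let $E^{(0)}$ be the eigenvalue of $\varphi_n$, let $\psi^{(0)}=\varphi_nb$, and let $\Pi$ be the projection on $b$ in the variable $\tau$. We require $(\mathrm{id}-\Pi)\psi^{(1)}=0$ and, for $0\leq l\leq N$,
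\[
(\mathcal S-\sigma)\psi^{(l+2)}+(\T'-E^{(0)})\psi^{(l)}=\sum_{i=1}^l(E^{(i)}-P_i)\psi^{(l-i)} .
\]
We solve these equations inductively, with $\psi^{(l)}$ a sum of terms $\varphi_{n'}(y)f(\tau)$, where $|n'-n|\leq3l$ and $f$ is smooth, rapidly decreasing and zero at $0$. The right-hand side then has the same form. For $l\geq1$, its component along $\varphi_nb$ determines $E^{(l)}$. The rest of its $\Pi$-component determines $\Pi\psi^{(l)}$, because $\omega(Q',B)\cdot(n'-n)\neq0$ for $0<|n'-n|\leq3N$. The component orthogonal to $b$ determines $(\mathrm{id}-\Pi)\psi^{(l+2)}$, by inverting $\mathcal S-\sigma$ on $b^\perp$. We take $\Pi\psi^{(N+1)}=\Pi\psi^{(N+2)}=0$.

All these terms can be chosen continuous in $Q'$, since the frequencies are distinct. Multiply $\sum_{l\leq N+2}\eps^l\psi^{(l)}$ by a fixed cutoff near $x_0$ and return to the original variables. By Taylor's formula and rapid decay, the resulting function $\psi_n$ is a quasimode for $\sum_{l\leq N}\eps^lE^{(l)}$, with error $O(\eps^{N+1})$. By self-adjointness, this number can be replaced by its real part, which we call $E_n$. Finally, the leading terms $\varphi_nb$ are orthonormal.
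\end{proof}

For $d=2$ and a fixed direction, the eigenvalue asymptotics in the last lemma follow from \cite[Theorem 1.2]{CKPRS}. We include a proof because we need uniformity in $\alpha$ and the case $d=3$.

\begin{lemma}\label{stark}
Assume {\bf (R)}. Let $\sigma_1$ be the first Dirichlet eigenvalue of $-\partial_\tau^2+\tau$ on $(0,\infty)$, and let $\nu_l(\alpha)$ be the eigenvalues of $-\Delta_y+\frac12\sum\kappa_i(\alpha)y_i^2$ on $\R^{d-1}$, which are simple. As $F\to\infty$, uniformly in $\alpha$, the $l$-th eigenvalue of $K^0=-\Delta+F(x-x(\alpha))\cdot\nn_\alpha$ is
\[
\sigma_1F^{2/3}+\nu_l(\alpha)F^{1/2}+o(F^{1/2}),
\]
and the mean value of $|x-x(\alpha)|^2$ in its eigenfunction tends to $0$.
\end{lemma}

\begin{proof}
The $\nu_l$ are the numbers $\sum(2n_i+1)\sqrt{\kappa_i/2}$, which are distinct by {\bf (R)}. Set $x_\perp=(x-x(\alpha))\cdot\nn_\alpha$. By compactness, $x_\perp\geq c|x-x(\alpha)|^2$ on $\Omega$, uniformly in $\alpha$. Localize at distance $F^{-1/8}$ from $x(\alpha)$. The IMS error is $O(F^{1/4})$, and in the outer region the potential is at least $cF^{3/4}$.

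In the inner region, $\Omega$ is given by $x_\perp>q(y)$, with $q(y)=\frac12\sum\kappa_iy_i^2+O(|y|^3)$. The change of variables $t=x_\perp-q(y)$ preserves the measure, and the energy density becomes
\[
|\partial_t\psi|^2+|\nabla_y\psi-\nabla q\,\partial_t\psi|^2+F(t+q(y))|\psi|^2,\qquad|\nabla q|^2\leq CF^{-1/4}.
\]
Estimate the cross term by Young's inequality with parameter $F^{-1/24}$. The form then lies between those of the two operators
\[
(1\pm CF^{-5/24})(-\partial_t^2+Ft)+(1\pm CF^{-1/24})\Big(-\Delta_y+\frac F2\sum\kappa_iy_i^2\Big).
\]
Their low eigenvalues have the stated asymptotics, since $2/3-5/24<1/2$. The min-max principle gives the lower bound, and truncating their eigenfunctions gives the upper bound. Finally, the mean value of $cF|x-x(\alpha)|^2$ is at most the eigenvalue, which is $O(F^{2/3})$.
\end{proof}

\end{document}
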